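# Beyond Second-Moment Sorting: Optimal Approximation Guarantees for Channel Reordering in Per-Group Quantization

Claude

*Autonomous unpublished manuscript*

| Distribution of the channels | Second-moment sorting | This paper | Work required |
|---|---|---|---|
| Extremal control, as in [1] | $C\log_2(2g)$ | $4+\ln(C\log_2(2g))$ | $\binom dg$ group evaluations |
| Gaussian, any mean and covariance | $\Theta(\log g)$ | $O(1)$ | $O(d^2\log d)$ operations |
| Independent, any marginals | depends on $C$ | $2.59$ | one sort |

*Table 1: Approximation ratios for the expected quantization error with $d$ channels and group size $g$. In the first row, improving our leading term by any constant factor is NP-hard.*

## Abstract

In per-group quantization, $g$ consecutive channels share a scale, so the error depends on how the channels are ordered. Cheng et al. showed that sorting by second moments is a $C\log_2(2g)$-approximation to the best order, under an extremal-control assumption with constant $C$. For the same objective and under the same assumption, we obtain the exponentially smaller ratio $4+\ln(C\log_2(2g))$. The algorithm is greedy and runs in polynomial time for every fixed $g$. We also prove that, for fixed $C$ and all large $g$, the ratio $(1-\varepsilon)\ln\ln g$ is NP-hard to achieve. The approximation threshold is therefore $(1+o(1))\ln\ln g$. For Gaussian channels with arbitrary correlations, we remove the dependence on $g$ altogether. A deterministic reordering attains a universal constant ratio in $O(d^2\log d)$ operations, whereas sorting can lose a factor of order $\log g$.

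## 1 Introduction

Low-bit inference commonly divides a vector into small groups and stores one scale per group. The largest entry of a group sets its scale, and with it the rounding error of every other entry. Permuting the channels changes the groups while preserving the function computed by a linear layer.

Cheng et al. [1] exploit this freedom in PermuQuant. Their main theorem says that sorting channels by second moment comes within a factor $C\log_2(2g)$ of the least expected error. It leaves open whether the logarithm belongs to the problem or only to the sorting rule.

Our **key observation** is that *the logarithmic loss needs to be paid on only a small fraction of the channels*. While much of an optimal group is unassigned, its remaining channels are cheap to group together. Second moments are needed only when little of that group is left. Switching between these two estimates turns a factor $L$ into $\ln L+O(1)$.

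Our contributions are the following.

- We lower the ratio of [1] to $4+\ln(C\log_2(2g))$ with no additional hypothesis (Theorem 3.3).
- We prove matching NP-hardness (Theorem 3.4). Our algorithm takes time $d^{O(g)}$. We show that an exponent nearly linear in $g$ is necessary for algorithms that see only approximate group costs (Proposition 3.5).
- We obtain constant ratios in time polynomial in both $d$ and $g$, for all Gaussian vectors (Theorem 3.6) and for all independent channels (Proposition 3.7). In the Gaussian case we also give a formula for the optimal error, up to universal constants.

## 2 Related Work

### 2.1 Channel Reordering

RPTQ [2] clusters channels by their ranges. PermuQuant [1], the closest work to ours, supplies the objective and the assumption studied here. Later methods group channels using statistics across loops [3] or, for vector quantization, covariances [4]. We know of no earlier improvement to the ratio of [1].

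### 2.2 Partitioning and Approximation

For a finite calibration set, the task is to partition nonnegative vectors so as to minimize the sum of their coordinatewise maxima. Ficker et al. [5] give a $3/2$-approximation for $g=4$ and also examine a greedy rule. Dokka et al. [6] study a variant with prescribed types. Correa and Megow [7] treat submodular costs by first dropping the size constraint. For fixed $g$, weighted set cover [8] followed by repacking gives a ratio $O(\log g)$, the same order as in [1].

Several of our tools come from earlier work.

- The greedy analysis refines the harmonic charging of Chvátal [8].
- The first step of the hardness proof is Feige's reduction [9], with tuples of neighbours as in [10]. Our addition is the passage from set systems to distributions with extremal control.
- The query bound uses the hidden-set method of Svitkina and Fleischer [11].
- The Gaussian algorithm combines Talagrand's generic chaining [12] with local radii in the spirit of Mettu and Plaxton [13].
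- The rule for independent channels is a minimization counterpart of the test scores of Kleinberg and Raghu [14].

## 3 Method

Section 3.1 fixes the objective. Section 3.2 gives the improved guarantee and its lower bounds. Section 3.3 gives the fast constant-factor reorderings. All proofs are in Appendix B.

### 3.1 Background

Let $x\in\mathbb R^d$ be random, with $\mu_i=(\mathbb E x_i^2)^{1/2}<\infty$. Let $d=Kg$ with $g\ge2$. A *group* is a set of $g$ channels, and a *partition* $P$ divides $[d]$ into $K$ groups.

A group $G$ has scale $s=\max_{i\in G}|x_i|/Q$, where $Q$ is the largest quantization level. As in [1], given $x$, the error of each entry is modelled as uniform on $[-s/2,s/2]$. The expected squared error is then

$$
\mathcal E(P)=\frac{g}{12Q^2}\,\mathrm{cost}(P),\qquad
\mathrm{cost}(P)=\sum_{G\in P}f(G),\qquad
f(S)=\mathbb E\max_{i\in S}x_i^2 .
$$

Write $\mathrm{OPT}=\min_P\mathrm{cost}(P)$ and $F=f([d])$. The function $f$ is monotone and subadditive, so

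$$
f(S)\le F\le \mathrm{OPT}\qquad\text{for all }S\subseteq[d]. \tag{1}
$$

### 3.2 Lower Quantization Error with Greedy Grouping

**Motivation.** Second moments do not record which channels are large at the same time. Sorting may therefore separate channels that could share a scale almost for free. We seek to use this information under the hypothesis of [1].

**Assumption 3.1 (Extremal control with factor $L\ge1$).** Every group $G$ satisfies $f(G)\le L\max_{i\in G}\mu_i^2$.

With $L=C\log_2(2g)$ this is the assumption of [1], and their theorem gives the ratio $L$. Every distribution satisfies it with $L=g$.

**Greedy grouping.** Repeatedly remove a group of least cost among the unassigned channels. Call the result $P_{\rm greedy}$. It can be computed by evaluating all $\binom dg$ groups once and scanning them in order of cost. The rule does not need to know $L$.

**Intuition.** Earlier choices break the optimal groups into fragments, while each new group must have exactly $g$ channels. The next lemma shows that fragments can be reassembled at little extra cost.

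**Lemma 3.2 (Assembly).** Let $\lambda>0$. Let $R_1,R_2,\dots$ be disjoint nonempty sets of channels, and put $s_k=|R_k|/g$. If $\sum_k s_k\ge1$ and $f(R_k)\le\lambda s_k/(1+s_k)$ for every $k$, then their union contains a group of cost at most $\lambda$.

We use the lemma for large fragments and Assumption 3.1 for small ones.

**Theorem 3.3 (Approximation guarantee).** Under Assumption 3.1,

$$
\mathcal E(P_{\rm greedy})\le(4+\ln L)\,\min_P\mathcal E(P).
$$

In particular, the ratio is at most $4+\ln(C\log_2(2g))$ under the assumption of [1], and at most $4+\ln g$ for every distribution.

Exact costs are not essential. If each chosen group is within a factor $\alpha$ of the cheapest available one, the bound is multiplied by $\alpha$.

**Optimality.** The leading term cannot be improved, even when $x$ is uniform on an explicit list of calibration vectors.

**Theorem 3.4 (Matching hardness).** There is a universal constant $c$ with the following property. Fix $\varepsilon>0$, a sufficiently large $L\ge L_0(\varepsilon)$, and an integer $g\ge\exp((\ln L)^c)$. It is NP-hard to approximate $\min_P\mathcal E(P)$ within $(1-\varepsilon)\ln L$ for explicitly listed distributions satisfying Assumption 3.1.

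For fixed $C>0$, the choice $L=C\log_2(2g)$ meets these conditions for all large $g$. Unless $\mathrm P=\mathrm{NP}$, the best ratio achievable in polynomial time for fixed $g$ is thus $(1+o(1))\ln\ln g$.

The large exponent in the running time is also necessary in a natural model. A *$\delta$-oracle* answers a query $S$, where $1\le|S|\le g$, with a number within $\delta f(S)$ of $f(S)$.

**Proposition 3.5 (Number of evaluations).** Let $0<\delta\le1/2$ and $1\le\alpha\le\min\{L,g\}/8$. Suppose a randomized algorithm accesses $x$ only through $N$ queries to a $\delta$-oracle. Suppose it achieves ratio $\alpha$ with probability at least $1/2$, for every such oracle, whenever Assumption 3.1 holds. Then

$$
N\ge2^{-g-1}(d/g)^{\lfloor\delta g/(16\alpha)\rfloor}-4 .
$$

For fixed $C$ and $\delta$, reaching the ratio of Theorem 3.3 in this model therefore takes $d^{\Omega(g/\ln\ln g)}$ queries as $d\to\infty$.

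### 3.3 Fast Reordering with a Constant Ratio

**Multiscale score.** Gaussian vectors are the basic example of extremal control with $L=O(\log g)$. For them we use the whole matrix $\mathbb E[xx^\top]$, whereas sorting uses only its diagonal.

Add an auxiliary index $0$ with $x_0=0$, and set $\rho(i,j)=(\mathbb E(x_i-x_j)^2)^{1/2}$. Let $N_n=2^{16^n}$, and let $\ell\ge0$ be the least integer with $N_\ell\ge g$. For $0\le n\le\ell$, let $r_n(i)$ be the least radius for which

$$
B_n(i)=\{j\in[d]:\rho(i,j)\le r_n(i)\}
$$

contains at least $g/N_n$ channels. Define

$$
h_i=\mu_i+\sum_{n=0}^{\ell}4^n\min\{r_n(i),\mu_i\}. \tag{2}
$$

The score is of order $\mu_i$ for a channel with $g$ copies, and of order $\mu_i\sqrt{\log g}$ for an isolated channel.

**Tree reordering.** Break all ties by index.

1. For $W\in\{2^a:a\in\mathbb Z\}$, form the class $T_W=\{i:W/2<h_i\le W\}$. Carry out steps 2 and 3 in each nonempty class.
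2. For each level $0\le n\le\ell$, call $i\in T_W$ *active* if $4^n\mu_i>2W$. Scan the active channels by increasing $r_n(i)$. Select $i$ if $B_n(i)$ is disjoint from the balls already selected for this class and level. Let $Z_{n,W}$ consist of $0$ and the selected channels.
3. Put $\pi_{\ell+1}(i)=i$. For $n=\ell,\dots,0$, let $\pi_n(i)$ be the point of $Z_{n,W}$ nearest to $\pi_{n+1}(i)$. Order $T_W$ lexicographically by $(\pi_0(i),\dots,\pi_\ell(i))$.
4. Concatenate the classes by decreasing $W$, and append the channels with $\mu_i=0$. Cut this order into consecutive groups to obtain $P_{\rm tree}$.

Sorting the rows of the distance matrix takes $O(d^2\log d)$ arithmetic operations. Each level takes $O(d^2)$ more, so the total is $O(d^2\log d)$.

Below, $\lesssim$ and $\asymp$ hide universal constants.

**Theorem 3.6 (Gaussian channels).** For every Gaussian vector $x$, with any mean and covariance,

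$$
\mathrm{cost}(P_{\rm tree})\asymp\mathrm{OPT}\asymp F+\frac1g\sum_{i=1}^dh_i^2 .
$$

In particular, $\mathcal E(P_{\rm tree})\lesssim\min_P\mathcal E(P)$.

**Quantile sorting.** For independent channels it is enough to change the sorting key. Let $\tau_i=\inf\{t\ge0:\Pr[x_i^2>t]\le1/g\}$.

**Proposition 3.7 (Independent channels).** If the $x_i$ are independent, sorting by decreasing $\tau_i$ has ratio at most $1+e/(e-1)<2.59$. Assumption 3.1 is not needed.

## 4 Comparison with Second-Moment Sorting

Our comparison concerns proved guarantees, and we report no experiments.

**Numerical bounds.** Cheng et al. observe that $C=1.2$ suffices for more than 99% of the groups they measure. If this value holds for all groups, the guarantees are as follows.

| Group size $g$ | 32 | 64 | 128 | 256 |
|---|---|---|---|---|
| Sorting [1] | 7.2 | 8.4 | 9.6 | 10.8 |
| Theorem 3.3 | 5.98 | 6.13 | 6.27 | 6.38 |

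The new bound is smaller whenever $L\ge5.75$. Keeping the cheaper of the two partitions gives the ratio $\min\{L,4+\ln L\}$ for every $L$.

**Sorting does lose a logarithm.** Let $z_1,\dots,z_g$ be independent standard Gaussians. Take the $g^2$ channels $x_{a,b}=(1+a/g)z_b$, where $a,b\in[g]$. Sorting groups them by $a$, and each group costs at least $\mathbb E\max_bz_b^2\asymp\log g$. Grouping by $b$ costs $4$ per group. No sharper analysis of second-moment sorting could therefore yield Theorem 3.3 or Theorem 3.6.

## 5 Conclusion

Under extremal control, the approximation threshold of channel reordering for fixed group size is $(1+o(1))\ln\ln g$, and greedy grouping attains it. Gaussian channels and independent channels admit constant ratios through fast reorderings. Each method outputs an ordinary permutation, so the additional work is entirely offline.

## A Table of Contents

- Sec. B.1: The greedy guarantee.
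- Secs. B.2 and B.3: The two lower bounds.
- Secs. B.4 and B.5: Gaussian and independent channels.
- Sec. C: Limitations.

## B Proofs

Auxiliary notation is local to each subsection.

### B.1 Proofs of Lemma 3.2 and Theorem 3.3

*Proof of Lemma 3.2.* Order the sets by decreasing size. Take the shortest prefix with $\sum s_k\ge1$, and let $s$ be its last value of $s_k$. Over this prefix, $\sum s_k<1+s$ and every $s_k\ge s$. By subadditivity, the union of the prefix costs at most

$$
\lambda\sum\frac{s_k}{1+s_k}\le\frac{\lambda}{1+s}\sum s_k\le\lambda .
$$

Any $g$ of its channels form the required group. ∎

*Proof of Theorem 3.3.* Let $O_1,\dots,O_K$ be an optimal partition, and put $c_k=f(O_k)$. Let $\lambda_t$ be the least cost of a group available at step $t$. The unassigned set shrinks, so $\lambda_1\le\dots\le\lambda_K\le F$. For $\lambda>0$, put $m(\lambda)=|\{t:\lambda_t>\lambda\}|$.

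Suppose $m(\lambda)>0$. Let $R$ be the unassigned set just before the first step with $\lambda_t>\lambda$. Then $|R|=g\,m(\lambda)$, and $R$ contains no group of cost at most $\lambda$. Put $R_k=R\cap O_k$ and $s_k=|R_k|/g\le1$. Divide the indices with $s_k>0$ into three types.

*Type 1: $Lc_k\le\lambda$.* Each channel in such a fragment has $\mu_i^2\le c_k\le\lambda/L$. By Assumption 3.1, any $g$ of these channels would cost at most $\lambda$. Hence $\sum s_k<1$ over this type.

*Type 2: not of type 1, and $c_k(1+1/s_k)\le\lambda$.* Here $f(R_k)\le c_k\le\lambda s_k/(1+s_k)$. By Lemma 3.2, $\sum s_k<1$ over this type too.

*Type 3: all others.* Here $c_k>0$, and $u=\lambda/c_k$ satisfies $u<L$ and $u<1+1/s_k$. Thus $s_k\le\psi(u)$, where

$$
\psi(u)=\begin{cases}1,&0<u\le2,\\ 1/(u-1),&2<u<L,\\ 0,&\text{otherwise.}\end{cases}
$$

Adding the three types gives

$$
m(\lambda)=\sum_ks_k\le2+\sum_{k:c_k>0}\psi(\lambda/c_k).
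$$

The bound is trivial when $m(\lambda)=0$. Since $\int_0^\infty\psi\le2+\ln L$, we obtain

$$
\sum_t\lambda_t=\int_0^Fm(\lambda)\,d\lambda\le2F+(2+\ln L)\sum_kc_k\le(4+\ln L)\,\mathrm{OPT},
$$

where the last step uses (1). The greedy partition costs $\sum_t\lambda_t$. The argument did not use which group was removed at each step, so it also proves the remark on approximate choices. ∎

### B.2 Proof of Theorem 3.4

A Label Cover instance consists of a bipartite graph on $U\cup V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\phi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labelling satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. We use the following standard consequence of the PCP and parallel repetition theorems [9, 15, 16].

> There is a universal $c_0$ such that, for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most an $\eta$ fraction of the edges. This holds for biregular graphs whose degrees $d_U,d_V$ and alphabet sizes are at most $\eta^{-c_0}$.

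**Step 1: A covering gap.**

**Lemma B.1.** There is a universal $c_1$ such that, for every integer $q\ge2$ and every $M\ge M_0(q)$, the following problem is NP-hard. We are given a universe $\Omega$ of $n\Delta$ elements and an indexed family of sets of size $\Delta$. Each element lies in at most $D$ sets, where $D\ge2$ and $D,\ln\Delta\le(\ln M)^{c_1}$. We must distinguish two cases.

- **Yes:** some $n$ of the sets partition $\Omega$.
- **No:** every subfamily $\mathcal F$ satisfies
$$
|\mathcal F|/n+M\,\mathrm{unc}(\mathcal F)\ge(1-1/q)^2\ln M, \tag{3}
$$
where $\mathrm{unc}(\mathcal F)$ is the fraction of $\Omega$ that $\mathcal F$ leaves uncovered.

*Proof.* Put $\beta=(1-1/q)\ln M$, and start from Label Cover with $\eta=q^{-5}\beta^{-2}$. A *test* is a tuple $T=(v,u_1,\dots,u_q)$, where $v\in V$ and the $u_j$ are neighbours of $v$, possibly repeated.

The elements are the pairs $(T,z)$ with $z:\Sigma_V\to[q]$. For $u\in U$ and $a\in\Sigma_U$, the set $S_{u,a}$ contains $(T,z)$ if some $j$ satisfies $u_j=u$ and $z(\phi_{uv}(a))=j$.

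Each set has size $\Delta=d_Ud_V^{q-1}q^{|\Sigma_V|}$, and $|\Omega|=n\Delta$ with $n=|U|$. Each element lies in at most $D=q|\Sigma_U|$ sets. For large $M$ we have $\eta^{-1}\le(\ln M)^3$, which gives the size bounds.

Given a satisfying labelling $a(\cdot)$, the sets $S_{u,a(u)}$ cover every $(T,z)$, as one sees by taking $j=z(a(v))$. By counting, they partition $\Omega$.

Now take a No instance and a subfamily $\mathcal F$. Let $\Lambda(u)=\{a:S_{u,a}\in\mathcal F\}$. For a test $T$, put

$$
w=\frac1q\sum_j|\Lambda(u_j)|,\qquad Y_j=\phi_{u_jv}(\Lambda(u_j)).
$$

By biregularity, $w$ has mean $|\mathcal F|/n$ over uniform tests. Call $T$ *exceptional* if $w<\beta$ and two of the $Y_j$ intersect. All lists in such a test have size at most $q\beta$.

Consider the following random labelling. Each $u$ receives a uniform member of $\Lambda(u)$. Each $v$ picks a uniform neighbour $u'$ and receives the projection of a fresh uniform member of $\Lambda(u')$. Empty lists give arbitrary labels.

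Fix $j\ne j'$. The expected fraction of satisfied edges is at least $(q\beta)^{-2}\Pr[w<\beta,\ Y_j\cap Y_{j'}\ne\emptyset]$, and it is at most $\eta$. Summing over pairs shows that at most a fraction $q^2(q\beta)^2\eta=1/q$ of the tests are exceptional.

Let $y$ be the fraction of maps $z$ for which $(T,z)$ is uncovered. If $T$ is not exceptional and $w<\beta$, the $Y_j$ are disjoint, so

$$
y=(1-1/q)^{\sum_j|Y_j|}\ge e^{-wq/(q-1)}.
$$

Then $My\ge e^{(\beta-w)q/(q-1)}\ge\beta-w$. Hence $w+My\ge\beta$ for every test that is not exceptional. Averaging over tests gives (3). ∎

**Step 2: From sets to channels.** Replace $L$ by $\lfloor\sqrt L\rfloor^2$. This only strengthens Assumption 3.1 and changes $\ln L$ by $o(1)$. Let $q$ be a large power of two depending on $\varepsilon$. Let $m$ be the power of two with $L/(2q^2)<m\le L/q^2$.

Apply Lemma B.1 with $M=m/2$. We may assume that each element lies in some set, since otherwise the answer is evidently No. Put

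$$
p=\frac1{qm},\qquad J=p^{-D-1},\qquad\theta=\frac1{DJm},\qquad B=D^2J^2m,\qquad g_0=\Delta B^{D-1}.
$$

Then $Lp\ge q$. Also $\ln g_0\le(\ln L)^c$ for a universal $c$, so $g\ge g_0$. Let $r=\lfloor g/g_0\rfloor$.

A *switch* is a pair $(S,j)$, with $S$ in the family and $j\in[B]$. For each $\omega\in\Omega$, list the sets containing it as $S_1,\dots,S_{D_\omega}$. For each $b\in[B]^D$, create $r$ channels with *support* $\{(S_i,b_i):i\le D_\omega\}$. Add $nB(g-rg_0)$ dummy channels.

There are now $d=Kg$ channels with $K=nB$, and at most half of them are dummies. Each switch lies in exactly $rg_0$ supports. Two distinct switches lie together in at most $r\Delta B^{D-2}\le g/B$ supports.

Turn the switches on independently with probability $p$. A non-dummy channel *fires* if its whole support is on. Dummies never fire. Set $x_i=\sqrt L$ if channel $i$ fires, and $x_i=1$ otherwise. Assumption 3.1 holds because $1\le x_i^2\le L$. If $\mathrm{hit}(G)$ denotes the probability that some channel of $G$ fires, then

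$$
f(G)=1+(L-1)\,\mathrm{hit}(G)\ge L\,\mathrm{hit}(G). \tag{4}
$$

A group depends on at most $gD$ switches, so $gD$-wise independence preserves all group costs. Take the smallest binary field with at least $1/p$ elements and at least as many elements as there are switches. Evaluate a uniform polynomial of degree less than $gD$ at a distinct point for each switch. Turn a switch on when its value lies in a fixed subset of density $p$. For fixed $g$ and $L$, this lists the distribution in polynomial time. We analyze group costs using fully independent switches.

**Step 3: The Yes case.** For each of the $n$ partitioning sets $S$ and each $j\in[B]$, collect the $rg_0$ channels whose support contains $(S,j)$. Fill the group with dummies. This yields a partition in which every group has $\mathrm{hit}(G)\le p$. Therefore

$$
\mathrm{OPT}/K\le1+Lp\le(1+1/q)Lp. \tag{5}
$$

**Step 4: The No case.** Fix a group $G$. Let $H(G)$ be the set of switches lying in at least $\theta g$ supports of channels in $G$. Call a non-dummy channel of $G$ *light* if its support misses $H(G)$.

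Let $\sigma\in H(G)$. Greedily choose channels of $G$ whose supports contain $\sigma$ and are otherwise disjoint. Each choice eliminates at most $1+(D-1)g/B\le Dg/B$ candidates, so we obtain at least $\theta B/D=J$ channels. Given that $\sigma$ is on, the probability that none of them fires is at most $(1-p^D)^J\le e^{-1/p}\le1/(2q)$.

Apply this to $s=\min\{|H(G)|,m\}$ switches of $H(G)$. The probability that at least one of them is on is at least $ps-(ps)^2/2$. Since $ps\le1/q$,

$$
\mathrm{hit}(G)\ge ps-\frac{(ps)^2}2-\frac{ps}{2q}\ge(1-1/q)\,p\min\{|H(G)|,m\}. \tag{6}
$$

Next suppose that $G$ has at least $g/m$ light channels. Greedily choose light channels with disjoint supports. Each choice eliminates at most $D\theta g$ candidates, so we obtain at least $J$ of them. In this case

$$
\mathrm{hit}(G)\ge1-e^{-1/p}\ge pm. \tag{7}
$$

Now fix any partition $P$. Call a group *bad* if $|H(G)|\ge m$ or if it has at least $g/m$ light channels. Let $\gamma$ be the fraction of bad groups, and let $H$ be the union of $H(G)$ over the other groups. By (4), (6) and (7),

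$$
\mathrm{cost}(P)/K\ge(1-1/q)\,Lp\,\bigl(|H|/K+m\gamma\bigr). \tag{8}
$$

A non-dummy channel whose support misses $H$ either lies in a bad group or is light in another group. Such channels make up at most a fraction $2(\gamma+1/m)$ of the non-dummy channels.

Draw $j_S\in[B]$ uniformly and independently for each set $S$, and let $\mathcal F=\{S:(S,j_S)\in H\}$. Then $\mathbb E|\mathcal F|/n=|H|/K$. The probability that $\omega$ is uncovered equals the fraction of its channels whose supports miss $H$. Hence $\mathbb E\,\mathrm{unc}(\mathcal F)\le2(\gamma+1/m)$. Taking expectations in (3), with $M=m/2$, gives

$$
|H|/K+m\gamma\ge(1-1/q)^2\ln M-1 .
$$

By (5) and (8), the optima in the two cases differ by a factor of at least

$$
\frac{1-1/q}{1+1/q}\left((1-1/q)^2\ln\frac{L}{4q^2}-1\right).
$$

This exceeds $(1-\varepsilon/2)\ln L$ once $q$, and then $L$, are large enough. ∎

### B.3 Proof of Proposition 3.5

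*Proof.* Put $A=8\alpha$ and $t=\lfloor\delta g/(2A)\rfloor$. The claim is trivial if $t=0$, so assume $t\ge1$.

Choose a hidden partition $O_1,\dots,O_K$ uniformly at random. To sample $x$, wake each $O_k$ independently with probability $1/A$. Each channel of an awake group then fires independently with probability $A/g$. Set $x_i^2=A$ if channel $i$ fires, and $x_i^2=1$ otherwise. Assumption 3.1 holds, and the hidden partition shows that $\mathrm{OPT}\le2K$.

For $1\le|S|\le g$, put $n_k=|S\cap O_k|$. Call $S$ *spread* if every $n_k\le t$. The probability that a channel of $S\cap O_k$ fires is $A^{-1}(1-(1-A/g)^{n_k})$. By the Bonferroni inequalities, both this number and $1-(1-1/g)^{n_k}$ lie in

$$
\left[\frac{n_k}g-\binom{n_k}2\frac A{g^2},\ \frac{n_k}g\right].
$$

Let $y(S)=1-(1-1/g)^{|S|}$, which is at least $|S|/(2g)$. For spread $S$, the probability that a channel of $S$ fires therefore differs from $y(S)$ by at most $At|S|/(2g^2)\le\delta y(S)/2$.

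Put $f_0(S)=1+(A-1)y(S)$. On spread sets we have $|f-f_0|\le\delta f_0/2\le\delta f$. The oracle may thus answer $f_0$ on spread sets and $f$ elsewhere. Moreover, every spread group costs at least $\frac34\cdot\frac A2=3\alpha$.

Any $t+1$ fixed channels share a hidden group with probability at most $K^{-t}$. A fixed set $S$ therefore fails to be spread with probability at most $\xi=2^gK^{-t}$.

Run the algorithm against $f_0$, with at most $N$ queries. Its queries and output are independent of the hidden partition. By a union bound and Markov's inequality, with probability at least $1-(N+4)\xi$, all queries and at least three quarters of the output groups are spread. On this event the real run is identical, and its cost is at least $9\alpha K/4>\alpha\,\mathrm{OPT}$. Hence $(N+4)\xi\ge1/2$. ∎

### B.4 Proof of Theorem 3.6

**Step 1: Centering.** Write $x=m+z$ with $m=\mathbb Ex$. Let $\tilde x=\zeta m+z$, where $\zeta$ is an independent standard Gaussian. Then $\tilde x$ is a centered Gaussian vector with the same second-moment matrix as $x$. It has the same scores and the same $P_{\rm tree}$.

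For $S\subseteq[d]$, let $a$ be the larger of $\max_{i\in S}m_i^2$ and $\mathbb E\max_{i\in S}z_i^2$. For both $x$ and $\tilde x$, the value $f(S)$ is at least $a$, by Jensen's inequality and the symmetry of $z$. It is at most $4a$, by the triangle inequality. We may therefore assume that $x$ is centered. Channels with $\mu_i=0$ contribute nothing to any cost.

**Step 2: A lower bound for every partition.** We use the majorizing measure theorem [12] in the following form.

> There is a universal $c_2$ such that every finite centered Gaussian family $(x_i)_{i\in G}$ admits partitions $\mathcal A_k$ of $G$, for $k\ge1$, with at most $2^{2^k}$ cells and
> $$\max_{i\in G}\sum_{k\ge1}2^{k/2}\operatorname{diam}_\rho A_k(i)\le c_2\,\mathbb E\max_{i\in G}x_i .$$
> Here $A_k(i)$ is the cell of $\mathcal A_k$ containing $i$.

Fix a group $G$. For $1\le n\le\ell$, the partition $\mathcal A_{4n-1}$ has at most $\sqrt{N_n}$ cells. Let $D_n$ be the union of its cells of size less than $g/N_n$. Then $|D_n|/g\le N_n^{-1/2}$, and $r_n(i)\le\operatorname{diam}_\rho A_{4n-1}(i)$ for $i\in G\setminus D_n$.

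Both $\mu_i$ and $\mathbb E\max_{j\in G}x_j$ are at most $\sqrt{f(G)}$. Since $4^n=\sqrt2\cdot2^{(4n-1)/2}$, definition (2) gives

$$
h_i\le\sqrt{f(G)}\Bigl(2+\sqrt2c_2+\sum_{n=1}^\ell4^n\mathbf 1[i\in D_n]\Bigr)\qquad(i\in G).
$$

By Minkowski's inequality,

$$
\Bigl(\frac1g\sum_{i\in G}h_i^2\Bigr)^{1/2}\le\sqrt{f(G)}\Bigl(2+\sqrt2c_2+\sum_{n\ge1}4^nN_n^{-1/4}\Bigr)\lesssim\sqrt{f(G)} .
$$

Squaring, summing over an optimal partition and using (1), we obtain

$$
F+\frac1g\sum_ih_i^2\lesssim\mathrm{OPT}. \tag{9}
$$

It remains to bound $\mathrm{cost}(P_{\rm tree})$ by a constant times the left side.

**Step 3: The chains are short.** Fix $i\in T_W$. If $i$ is active at level $n$, then $4^n\mu_i>2W$, while $4^n\min\{r_n(i),\mu_i\}\le W$. The minimum is therefore $r_n(i)$, and

$$
r_n(i)\le4^{-n}W<\mu_i/2. \tag{10}
$$

Either $i$ is selected, or its ball meets a selected ball of no larger radius. Thus $\rho(i,Z_{n,W})\le2r_n(i)$.

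At an inactive level, $\rho(i,Z_{n,W})\le\mu_i$. The terms $4^n\mu_i$ over inactive levels form a geometric sum of at most $8W/3$. The active levels contribute at most $2W$, by (2). Hence

$$
\sum_{n=0}^\ell4^n\rho(i,Z_{n,W})\le5W .
$$

Let $e_n=\rho(i,\pi_n(i))$, so that $e_{\ell+1}=0$. The triangle inequality gives $e_n\le2e_{n+1}+\rho(i,Z_{n,W})$. The sum $E=\sum_{n=0}^\ell4^ne_n$ thus satisfies $E\le E/2+5W$, so $E\le10W$. With the convention $\pi_{-1}(i)=0$, it follows that

$$
\sum_{n=0}^{\ell+1}4^n\rho(\pi_n(i),\pi_{n-1}(i))\le5E+\mu_i\le51W. \tag{11}
$$

**Step 4: There are few selected channels.** Suppose $i\in T_W$ is selected at level $n$. By (10), every $j\in B_n(i)$ has $\mu_j\ge\mu_i-r_n(i)>4^{-n}W$. The selected balls for this class and level are disjoint, and each has at least $g/N_n$ channels. Therefore

$$
|Z_{n,W}|-1\le\frac{N_n}g\,\bigl|\{j:4^n\mu_j>W\}\bigr| .
$$

Multiplying by $W^2$ and summing the geometric series in $W$ gives

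$$
\sum_WW^2(|Z_{n,W}|-1)\le\frac43\,16^nN_n\cdot\frac1g\sum_j\mu_j^2. \tag{12}
$$

**Step 5: The cost of an interval.** Let $I$ be a nonempty interval of the order on $T_W$, with $|I|\le g$. Define

$$
b(I)=1+\sum_{n=0}^\ell\frac{|\pi_n(I)|-1}{N_n^3}.
$$

Then $|\pi_n(I)|\le b(I)N_n^3$ for $0\le n\le\ell$. This also holds for $n=\ell+1$, because $g\le N_{\ell+1}$. Let

$$
U=\max_{0\le n\le\ell+1}\ \max_{i\in I}\ \frac{|x_{\pi_n(i)}-x_{\pi_{n-1}(i)}|}{4^n\rho(\pi_n(i),\pi_{n-1}(i))},
$$

with $0/0=0$. Since $\pi_n(i)$ determines $\pi_{n-1}(i)$, level $n$ has at most $b(I)N_n^3$ distinct terms. For $u\ge6$ we have $8e^{-u/2}<1/2$, so the Gaussian tail bound yields

$$
\Pr[U^2>u]\le2b(I)\sum_{n\ge0}(8e^{-u/2})^{16^n}\le32\,b(I)\,e^{-u/2}.
$$

Thus $\mathbb EU^2\le10\,b(I)$. Telescoping along the chain and using (11) gives $|x_i|\le51WU$ for all $i\in I$. Hence

$$
f(I)\lesssim W^2b(I). \tag{13}
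$$

**Step 6: Summation.** First consider the classes with $W^2>4F$. They form a prefix of the order, with $s$ channels, say, and each of these channels has $h_i^2>F$. At most $1+s/g$ groups meet the prefix. By (1), their total cost is at most $F+\frac1g\sum_ih_i^2$.

Split each other group into its intersections with the classes, and use subadditivity. A class $T_W$ contributes at most $2+|T_W|/g$ disjoint intervals $I$.

The value $\pi_n(i)$ determines $\pi_0(i),\dots,\pi_{n-1}(i)$. Channels of $T_W$ with the same $\pi_n$ are therefore consecutive, and $\pi_n$ changes at most $|Z_{n,W}|-1$ times along $T_W$. It follows that $\sum_I(|\pi_n(I)|-1)\le|Z_{n,W}|-1$.

By (13), the remaining groups cost at most a constant times

$$
\sum_{W^2\le4F,\ T_W\ne\emptyset}W^2\Bigl(2+\frac{|T_W|}g+\sum_{n=0}^\ell\frac{|Z_{n,W}|-1}{N_n^3}\Bigr).
$$

The first term sums to $O(F)$. The second sums to at most $\frac4g\sum_ih_i^2$. By (12), the third sums to at most

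$$
\frac43\Bigl(\sum_{n\ge0}16^nN_n^{-2}\Bigr)\frac1g\sum_j\mu_j^2\lesssim\frac1g\sum_jh_j^2 .
$$

Thus $\mathrm{OPT}\le\mathrm{cost}(P_{\rm tree})\lesssim F+\frac1g\sum_ih_i^2$. Together with (9), this proves the theorem. ∎

### B.5 Proof of Proposition 3.7

*Proof.* Let $p_i(t)=\min\{\Pr[x_i^2>t],1/g\}$, and put

$$
v_i=\int_0^\infty p_i(t)\,dt=\frac{\tau_i}g+\mathbb E(x_i^2-\tau_i)_+ .
$$

For any group $G$ we have $\sum_{i\in G}p_i(t)\le1$. By independence,

$$
\Pr\Bigl[\max_{i\in G}x_i^2>t\Bigr]\ge1-e^{-\sum_{i\in G}p_i(t)}\ge(1-1/e)\sum_{i\in G}p_i(t).
$$

Integrating and summing over an optimal partition gives $\sum_iv_i\le\frac e{e-1}\mathrm{OPT}$.

Let $G_1,\dots,G_K$ be the sorted groups. For $k\ge2$,

$$
f(G_k)\le\max_{i\in G_k}\tau_i+\sum_{i\in G_k}\mathbb E(x_i^2-\tau_i)_+\le\frac1g\sum_{i\in G_{k-1}}\tau_i+\sum_{i\in G_k}\mathbb E(x_i^2-\tau_i)_+ .
$$

These bounds sum to at most $\sum_iv_i$. Finally, $f(G_1)\le\mathrm{OPT}$ by (1). ∎

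## C Limitations

Like the theorem of [1], our results concern the uniform-noise model for one side of a linear layer. They make no claim about image quality. Enumerating all groups is impractical at common group sizes, so Theorem 3.3 is primarily a statement about approximability. The fast reorderings require Gaussian or independent channels, and they take the second-moment matrix or the quantiles as given. The constant in Theorem 3.6 is large, and we have not optimized it.
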